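# Stochastic Approximation for Intractable Exponential Families without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation-based estimation of a model with an unknown normalizing constant is normally justified by assuming that the sampler mixes. This assumption is hard to check and often false. We show that it can be dropped if every simulation is restarted from the data, as in contrastive divergence. We consider a fully observed $d$-parameter exponential family with a bounded sufficient statistic and a compact convex parameter set containing the true value. The sampler only has to leave the model invariant. Error is measured by a loss that bounds how far $k$ steps of the fitted sampler move the true distribution, and that is equivalent to squared Hellinger distance when these $k$ steps mix. With $N$ observations, a slightly perturbed Robbins-Monro recursion attains the minimax rate $d/N$ for this loss up to a logarithmic factor. The bound depends neither on $k$ nor on the sampler, and it covers a single observation. A second algorithm attains the same rate with one simulation run per observation. Among methods that access the model only by pointwise evaluation, its numbers of observations and of Metropolis steps are both optimal up to a logarithmic factor. We apply the results to finite models with a limited number of slow modes, and to the autologistic model on bounded-degree graphs at any temperature.

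Keywords: Autologistic Model; Contrastive Divergence; Markov Chain Monte Carlo; Metastability; Normalizing Constant; Stochastic Approximation.

## 1 Introduction

Consider data drawn from a member $p_*=p_{\theta_*}$ of the exponential family

$$p_\theta(x)=\exp\{\theta\cdot T(x)\}/c(\theta),\qquad x\in\mathcal X,\quad \theta\in\Theta\subset\mathbb R^d, \tag{1}$$

where densities refer to a finite measure $\nu$ and $c(\theta)$ cannot be evaluated. Autologistic models, fully visible Boltzmann machines and exponential random graph models have this form. Most methods for estimating $\theta_*$ rest on one of two ideas.

The first idea is to simulate from the model. It underlies Monte Carlo maximum likelihood (Geyer and Thompson, 1992) and the stochastic approximation method of Younes (1988). It also underlies the mixture estimator that Liang, Liu and Carroll (2007) compute with their stochastic approximation Monte Carlo (SAMC) algorithm. These methods aim at the maximum likelihood estimator (MLE), whose squared Hellinger error from $N$ observations is of order $d/N$ in regular problems. To deliver it in reasonable time, they need a sampler that mixes. Liang *et al* close their paper with two difficulties. One is the witch's hat distribution, on which SAMC does no better than the Metropolis algorithm. The other is what remains of the theory when their minorisation condition is removed.

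The second idea is to compare each observation with its neighbors in $\mathcal X$. Examples are pseudo-likelihood (Besag, 1975) and minimum probability flow (Sohl-Dickstein, Battaglino and DeWeese, 2011). These methods need no simulation, but they cannot turn more computing into more accuracy. Local estimators of this kind can be much less efficient than the MLE when local dynamics relax slowly (Koehler, Heckett and Risteski, 2023).

Contrastive divergence (CD; Hinton, 2002) lies between the two ideas. It starts a sampler for $p_{\theta_t}$ at an observation $X_t$, runs it for $k$ steps to obtain $Y_t$, and sets

$$\theta_{t+1}=\theta_t-\gamma_t\{T(Y_t)-T(X_t)\}. \tag{2}$$

With one Gibbs update it is a form of pseudo-likelihood (Hyvärinen, 2006). For general $k$, the existing theory treats it as a perturbation of maximum likelihood. Jiang, Wu, Jin and Wong (2018) proved consistency. Glaser, Huang and Gretton (2024) obtained the parametric rate and nearly optimal variance. Both papers assume independent replicates, a spectral gap condition holding uniformly over $\Theta$, and a $k$ large enough for the bias to be small. To our knowledge, no result for general $k$ covers a slowly mixing sampler or a single observed configuration.

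In this paper, we show that (2) has a Lyapunov function whatever the sampler does. Let $X\sim p_*$, let $Y$ be obtained from $X$ by any kernel that leaves $p_\theta$ invariant, and put $W=(\theta-\theta_*)\cdot\{T(Y)-T(X)\}$. Then $Ee^{-W/2}\le1$. Hence the mean update never points away from $\theta_*$. The amount by which $Ee^{-W/2}$ falls below one is a loss, which tends to a Hellinger loss as the sampler mixes. For bounded $T$ and data from the model, we prove the following.

- On a compact convex $\Theta$, a perturbed form of (2) attains the rate $d/N$ in this loss, up to a logarithmic factor, for every invariant kernel and every $N\ge1$.
- A reweighted form attains this rate with one run per observation. Up to the logarithm, no method based on pointwise evaluation of the model can use fewer observations or fewer evaluations in the worst case.
- With fresh observations, an identifiable parameter and ergodic kernels depending continuously on $\theta$, recursion (2) converges almost surely for every $k\ge1$. No truncation, drift or minorisation is needed.

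Several ingredients are borrowed. The identity behind $Ee^{-W/2}\le1$ is a fluctuation relation of the type found by Jarzynski (1997) and Crooks (1999). Yair and Michaeli (2021) connected CD with time reversal. Bounding a Bhattacharyya risk through an exponential moment goes back to Barron and Cover (1991) and Zhang (2006). The second algorithm queries the mean of a log-concave weight function, as do Paes Leme, Podimata and Schneider (2022). Their update is linear and their regret grows with the range of the objective; our bounded update removes that factor.

Section 2 describes the loss, the algorithms and their guarantees. Section 3 gives two examples, the second of which yields the lower bounds. Sections 4 and 5 treat multimodal sampling and the autologistic model, and Section 6 discusses limitations. Formal statements and proofs are in the Appendix.

## 2 Stochastic Approximation with Restarts

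Unless stated otherwise, we make the following assumption.

**(A)** The set $\Theta$ is compact and convex, has nonempty interior, contains $\theta_*$, and has diameter at most $B$. The statistic satisfies $|T(x)-T(y)|\le G$ for all $x,y$, and $R=BG\ge d$. The Markov kernels $Q_\theta$ are jointly measurable, do not depend on the data, and leave $p_\theta$ invariant.

The inequality $R\ge d$ can always be arranged by enlarging $G$. A draw from $Q_\theta(x,\cdot)$ will be called a run. Typically $Q_\theta=K_\theta^k$, where $K_\theta$ is a Metropolis step or a Gibbs sweep. Reversibility and irreducibility are not assumed.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(p_\theta)$ and put $g=(p_*/p_\theta)^{1/2}$, so that $\|g\|=1$. With $X$, $Y$ and $W$ as above, $e^{-W/2}=g(Y)/g(X)$. Therefore

$$Ee^{-W/2}=\int p_\theta\,g^2\,\frac{Q_\theta g}{g}\,d\nu=\langle g,Q_\theta g\rangle\le1. \tag{3}$$

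The normalizing constants have cancelled. We define the loss on two scales,

$$D(\theta)=-\log\langle g,Q_\theta g\rangle,\qquad \Delta(\theta)=1-\langle g,Q_\theta g\rangle\le D(\theta). \tag{4}$$

The first is suited to one large configuration, and the second to replicated data.

Let $\rho(p,q)=\int\sqrt{pq}$ and $H^2=1-\rho$. Put $\rho_\theta=\rho(p_*,p_\theta)$, and let $r_\theta$ be the norm of $Q_\theta$ on the mean-zero functions of $L^2(p_\theta)$. Lemma 1 shows that

$$H^2(p_*Q_\theta,\,p_*)\le\Delta(\theta), \tag{5}$$

$$(1-r_\theta)(1-\rho_\theta^2)\le\Delta(\theta)\le2(1-\rho_\theta^2). \tag{6}$$

By (5), a small loss means that the fitted sampler nearly preserves the true distribution. By (6), the loss is equivalent to $H^2(p_*,p_\theta)$ when the run mixes. If $K_\theta$ is reversible with nonnegative spectrum, the spectral theorem says more. At most $\Delta(\theta)/(1-e^{-1})$ of the squared norm of $g$ lies on modes with eigenvalue below $1-1/k$. Any larger error of the fit is confined to time scales longer than $k$.

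The first algorithm uses a single observation $X$, a constant gain $\gamma$ and a perturbation size $\eta$. Start at any $\bar\theta_1\in\Theta$ and repeat the following steps for $t=1,\dots,M$.

**The CD algorithm:**

(a) Draw $\xi_t$ uniformly from $\Theta$ and set $\theta_t=(1-\eta)\bar\theta_t+\eta\xi_t$.

(b) Draw $Y_t\sim Q_{\theta_t}(X,\cdot)$ and set $z_t=T(Y_t)-T(X)$.

(c) Let $\bar\theta_{t+1}$ be the Euclidean projection of $\bar\theta_t-\gamma z_t$ onto $\Theta$.

The estimate $\hat\theta$ is one of $\theta_1,\dots,\theta_M$, chosen uniformly at random. Theorem 1 states that, with $\eta=d/R$, $M\ge(R/d)^2$ and $\gamma=B/(G\sqrt M)$,

$$ED(\hat\theta)\le d\log(eR/d). \tag{7}$$

For comparison, the MLE has $ED=d/4$ in a Gaussian location model with an exact sampler.

A sample of $N$ independent observations can be treated as one observation from the product model, with independent runs. This multiplies both $R$ and $D$ by $N$. In terms of the original model, (7) becomes

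$$ED(\hat\theta)\le\frac dN\log\frac{eNR}{d}. \tag{8}$$

**Remark:** The same observation is used in every iteration, so $\theta_t$ depends on $X$ and (3) does not apply directly. The perturbation in step (a) limits the information that $\theta_t$ carries about $X$ to $d\log(1/\eta)$. This is the source of the logarithm in (7).

The second algorithm needs far fewer runs. As in the Wang-Landau scheme, it updates weights multiplicatively, but here the weights live on $\Theta$. Let

$$\phi(u)=\{0.9+0.1e^{-u}\}^{-1},$$

set $w_0=1$ on $\Theta$, and fix $a,\eta\in(0,1]$. Iteration $t=1,\dots,M$ uses an observation $X_t$.

**The reweighted CD (RCD) algorithm:**

(a) Compute a point $\bar\theta_t\in\Theta$ within distance $\eta B$ of the mean of the density proportional to $w_{t-1}$. Draw $\xi_t$ uniformly from $\Theta$ and set $\theta_t=(1-\eta)\bar\theta_t+\eta\xi_t$.

(b) Draw $Y_t\sim Q_{\theta_t}(X_t,\cdot)$ and set $z_t=T(Y_t)-T(X_t)$.

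(c) Set $w_t(\theta)=w_{t-1}(\theta)\,\phi\{a(\theta_t-\theta)\cdot z_t/2\}$.

Again $\hat\theta$ is a uniformly chosen iterate. Theorem 2 shows that one pass through $N$ independent observations gives

$$E\Delta(\hat\theta)\le\frac{10\,d}{N}\log\frac{5NR}{d}. \tag{9}$$

It also shows that, from a single observation, $O\{d\log(5R/d)\}$ runs give (7) up to a constant factor with probability $0.9$.

The following points bear on implementation.

• *The length of a run.* For reversible $K_\theta$ with nonnegative spectrum, $D$ is nondecreasing in $k$, while the bounds (7)–(9) do not involve $k$. A longer run therefore strengthens the guarantee and requires no more data.

• *Computing the mean.* Each $w_t$ is an explicit log-concave function. Suppose $\Theta$ is given by a membership oracle with known inner and outer balls. Then step (a) of RCD can be carried out, with negligible failure probability, in time polynomial in $d$, $M$, $R$ and the logarithm of the ratio of the radii (Lovász and Vempala, 2007). No simulation from the model is involved.

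• *Confidence sets.* In the one-pass version, $1/w_t(\theta_*)$ is a supermartingale, by (13) below. Hence the convex sets $\{\theta:w_t(\theta)\ge\delta\}$ contain $\theta_*$ for all $t$ simultaneously with probability at least $1-\delta$, however poorly the sampler mixes.

## 3 Two Demonstration Examples

**Example 1** This example shows what longer runs buy. Let $\mathcal X=\{1,\dots,2L\}$ with counting measure, $T(x)=I(x>L)$ and $\Theta=[-1,1]$. Let $K_\theta$ be the lazy nearest-neighbor Metropolis kernel.

Neighbors differ in $T$ only at the two central sites, which have total probability $1/L$. With probability at least $1-N/L$, no observation falls there. Every criterion built from differences of $T$ between observations and their neighbors is then constant in $\theta$.

The relaxation time is $O(L^2)$, so $r_\theta\le1/2$ for some $k=O(L^2)$. By (6) and (9), RCD has $EH^2(p_*,p_{\hat\theta})\le20\log(10N)/N$, whatever the value of $L$.

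**Example 2** One may ask whether a better algorithm could control $H^2(p_*,p_{\hat\theta})$ itself, at least when the sampler mixes at $\theta_*$. A witch's hat with $d$ peaks shows that it cannot.

Let $\mathcal X=\{1,\dots,d\}\times\{1,\dots,L\}$. Row $j$ contains one hidden peak $b_j$, with a sign $s_j\in\{-1,1\}$. Set

$$\nu(b_j)=4k,\qquad T(b_j)=s_je_j,$$

where $e_j$ is the $j$th unit vector. At all other states set $\nu=1$ and $T=0$. Let $\Theta=[-\log4k,\log4k]^d$ and $\theta_*=-(\log4k)\,s$, and let $K_\theta$ be the Metropolis kernel with uniform proposal.

The true distribution is uniform, and $K_{\theta_*}$ reaches it in one step. However, if $\hat\theta_j$ has the wrong sign, the fitted chain is trapped whenever it meets $b_j$. The data say nothing about the signs, so the peaks must be found by search.

Theorem 4 turns this into a lower bound. Any estimator that evaluates $(\nu,T)$ at no more than $S$ states has worst-case risk at least a constant times $\min(1,dk/S)$. Any estimator based on $N$ observations has worst-case risk at least a constant times $\min(1,d/N)$. One-pass RCD with Metropolis runs uses $S=N(k+1)$ evaluations, so (9) matches both bounds up to the logarithm.

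Taking $k\ge S/d$ and using (6), we also see that no evaluation budget depending only on $d$ and the mixing time at $\theta_*$ can guarantee a small Hellinger error.

## 4 Use of RCD in Sampling from Multimodal Models

A fitted model is often wanted for generating new data. If it has several deep modes, a chain started at an arbitrary point will give them the wrong weights. Koehler, Lee and Vuong (2025) showed that starting from observations repairs this when only $m$ eigenvalues are close to one. They fit Ising models by pseudo-likelihood, for which the fitting error accumulates over the run. The bound (9) has no such accumulation. Suppose that $2N$ observations are available.

**The RCD-resampling algorithm:**

(a) Compute $\hat\theta$ by one pass of RCD through the first $N$ observations.

(b) To produce a sample, choose one of the other $N$ observations at random and make one run of $Q_{\hat\theta}$ from it.

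Let $\hat q$ be the law of this sample given the data and $\hat\theta$. Suppose that $\mathcal X$ is finite and that $p_\theta(x)\ge p_{\min}$ throughout. Suppose also that each $K_\theta$ is reversible with nonnegative eigenvalues, at most $m$ of which exceed $1-1/\tau$. Theorem 5 states that, for $k\ge\tau\log(N/p_{\min})$,

$$EH^2(\hat q,p_*)\le\frac{20\,d\log(5NR/d)+2m+3}{N}. \tag{10}$$

The spectral gap may be arbitrarily small, and the modes need not be known. The time scale $\tau$ affects the computing cost but not the number of observations.

## 5 Use of CD in the Autologistic Model

Liang *et al* (2007) fitted a single map of cancer mortality with the model

$$p_\theta(s)\propto\exp\Big\{\alpha\sum_is_i+\beta\sum_{\{i,j\}\text{ adjacent}}s_is_j\Big\},\qquad s\in\{-1,1\}^n,\quad\theta=(\alpha,\beta).$$

Suppose that every site has between $1$ and $\kappa$ neighbors. Let $Q_\theta$ consist of $k\ge1$ Gibbs sweeps in a fixed order that ends with a maximal independent set. The checkerboard scan is an example. Theorem 6 shows that $D(\theta)\ge cn|\theta-\theta_*|^2$ on any compact convex $\Theta$. Since $R=O(n)$, the CD algorithm gives

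$$E|\hat\theta-\theta_*|^2\le C\,\frac{\log n}{n} \tag{11}$$

from one map. This holds for every $k$ and at every temperature in $\Theta$, including those at which the Gibbs sampler needs superpolynomial time to mix. By convexity it also holds for the average of the iterates.

A similar rate, without the logarithm, is known for pseudo-likelihood in the ferromagnetic case (Ghosal and Mukherjee, 2020). The advantage of CD is that its guarantee improves as $k$ grows. If $r_\theta\le e^{-R}$ on $\Theta$, then (7) and Lemma 1 give $E(-2\log\rho_{\hat\theta})=O(\log n)$. Up to the logarithm, this is the accuracy of likelihood inference. It is sharper than (11) wherever the Fisher information grows faster than $n$.

## 6 Discussion

For fully observed exponential families with bounded statistics, we have separated the roles of data and simulation. The amount of data determines the size of the error. The amount of simulation determines the time scales on which that error is controlled. Theorems 2 and 4 determine both requirements up to a logarithmic factor.

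The results have limits. The estimators are not the MLE, and Example 2 shows that they cannot inherit its Hellinger guarantee in general. The finite-sample guarantees concern a randomly chosen iterate. We do not know whether the logarithm can be removed; under their mixing assumptions, Glaser *et al* (2024) obtain sharper bounds. Models with hidden variables are not covered, because a run would no longer start from $p_*$. For the same reason, nothing here applies to SAMC itself, whose chain is never restarted.

## Appendix: Theoretical Results

Part I states the theorems, part II lists the published results that we use, and part III contains the proofs.

### I. Statements of the Theorems

**Theorem 1** *Assume (A), and run the CD algorithm with $\eta=d/R$, $M\ge(R/d)^2$ and $\gamma=B/(G\sqrt M)$. If $X\sim p_*$, then*

$$E\exp\Big\{\frac1M\sum_{t=1}^MD(\theta_t)\Big\}\le(eR/d)^d,$$

*and (7) holds. If $X$ has an arbitrary law $q$, then $ED(\hat\theta)\le d\log(eR/d)+\mathrm{KL}(q\|p_*)$.*

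**Theorem 2** *Assume (A), and run the RCD algorithm.*

*(i) If $X_1,\dots,X_N$ are independent draws from $p_*$, $M=N$, $a=1$ and $\eta=d/(NR)$, then*

$$E\exp\Big\{\frac1{10}\sum_{t=1}^N\Delta(\theta_t)\Big\}\le(5NR/d)^d,$$

*and (9) holds.*

*(ii) If $X_t=X\sim p_*$ for all $t$, $a=1/M$ and $\eta=d/R$, then*

$$E\min\{D(\hat\theta),M\}\le19\,d\log(5R/d).$$

**Theorem 3** *Let $T$ be bounded, and suppose that $v\cdot T$ is $\nu$-almost everywhere constant only for $v=0$. For each $\theta\in\mathbb R^d$, let $Q_\theta$ leave $p_\theta$ invariant and have only constant fixed points in $L^2(p_\theta)$. Let $\theta\mapsto Q_\theta(x,\cdot)$ be continuous in total variation for each $x$. Run (2) from any fixed starting point, with independent $X_t\sim p_*$, with $Y_t\sim Q_{\theta_t}(X_t,\cdot)$, and with positive gains satisfying $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Then $\theta_t\to\theta_*$ almost surely.*

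**Theorem 4** *There is an absolute constant $c>0$ with the following property. Fix $d,k,N,S\ge1$. Consider finite models satisfying (A) with $R\le3d\log(4k)$, in which $Q_\theta$ is $k$ Metropolis steps with uniform proposal.*

*(i) There is such a model in which every estimator based on $N$ observations has $\sup_{\theta_*}E\Delta(\hat\theta)\ge c\min(1,d/N)$.*

*(ii) Suppose that an estimator knows $\mathcal X$ and $\Theta$ and receives any number of observations, but learns about $\nu$ and $T$ otherwise only by evaluating them at no more than $S$ adaptively chosen states. Then $E\Delta(\hat\theta)\ge c\min(1,dk/S)$ in some such model for which $K_{\theta_*}$ mixes in one step.*

**Theorem 5** *Assume (A), with $\mathcal X$ finite and $Q_\theta=K_\theta^k$. Suppose that, for all $\theta\in\Theta$, $\min_xp_\theta(x)\ge p_{\min}$ and $K_\theta$ is reversible with nonnegative eigenvalues, at most $m$ of which exceed $1-1/\tau$. If $k\ge\tau\log(N/p_{\min})$, then the RCD-resampling algorithm, tuned as in Theorem 2(i), satisfies (10).*

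**Theorem 6** *For the model and sampler of Section 5, with $\Theta$ compact and convex with nonempty interior, there is $c>0$ depending only on $\kappa$ and $\Theta$ such that $D(\theta)\ge cn|\theta-\theta_*|^2$ for all $\theta,\theta_*\in\Theta$. Hence (11) holds for the algorithm of Theorem 1, with $C$ depending only on $\kappa$ and $\Theta$.*

### II. Existing Results

(E1) One-dimensional marginals of a log-concave density are log-concave, and so are their tail probability functions. If $U$ has a log-concave density and mean zero, then $P(U<0)\ge1/e$. The last fact is Grünbaum's inequality. See Lovász and Vempala (2007, Section 5).

(E2) Let $V_t$ and $a_t$ be nonnegative adapted variables, and let $b_t\ge0$ be summable constants. If $E(V_{t+1}\mid\mathcal F_t)\le V_t-a_t+b_t$, then almost surely $V_t$ converges and $\sum a_t<\infty$ (Robbins and Siegmund, 1971).

(E3) For a positive function $\Lambda$, $E_q\log\Lambda\le\mathrm{KL}(q\|p)+\log E_p\Lambda$ (the Donsker-Varadhan inequality).

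(E4) If a matrix $A$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $A_0$ has rank at most $m$, then $\sum_{i>m}\sigma_i^2\le\|A-A_0\|_F^2$ (the Eckart-Young theorem).

### III. Proofs

Throughout, $W_t=(\theta_t-\theta_*)\cdot z_t$.

**Lemma 1** *Inequalities (5) and (6) hold. If $r_\theta\le e^{-R}$, then $-2\log\rho_\theta\le D(\theta)+\log2$.*

PROOF: The adjoint $Q_\theta^*$ is a Markov operator, and $p_*Q_\theta$ has density $Q_\theta^*(g^2)$ with respect to $p_\theta$. By Jensen's inequality, $Q_\theta^*(g^2)\ge(Q_\theta^*g)^2$. Hence $\rho(p_*Q_\theta,p_*)\ge\langle Q_\theta^*g,g\rangle$, which is (5).

Write $g=\rho_\theta+g_0$. Then $g_0$ has mean zero, $\|g_0\|^2=1-\rho_\theta^2$, and

$$\langle g,Q_\theta g\rangle=\rho_\theta^2+\langle g_0,Q_\theta g_0\rangle.$$

The last term is at most $r_\theta\|g_0\|^2$ in absolute value, and $r_\theta\le1$. This gives (6) and also $e^{-D(\theta)}\le\rho_\theta^2+r_\theta$. Finally, $\log g$ has oscillation at most $R/2$ and $\sup g\ge1$, so $\rho_\theta^2\ge e^{-R}$. □

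**Proof of Theorem 1.** Let $u$ be the uniform distribution on $\Theta$, and define

$$\Lambda(x)=\int u(d\theta)\int Q_\theta(x,dy)\exp\Big[D(\theta)-\tfrac12(\theta-\theta_*)\cdot\{T(y)-T(x)\}\Big].$$

By (3) and Fubini's theorem, $E_{p_*}\Lambda=1$.

Given $X$ and the earlier iterations, $\theta_t$ is uniform on a copy of $\Theta$ that is scaled by $\eta$ and contained in $\Theta$. Its density with respect to $u$ is therefore at most $\eta^{-d}$. Hence

$$E\big[\exp\{D(\theta_t)-W_t/2\}\mid X\big]\le\eta^{-d}\Lambda(X). \tag{12}$$

Next we bound $\sum W_t$ along every path, by the argument of Zinkevich (2003). Projection does not increase the distance to $\theta_*$, so

$$|\bar\theta_{t+1}-\theta_*|^2\le|\bar\theta_t-\theta_*|^2-2\gamma(\bar\theta_t-\theta_*)\cdot z_t+\gamma^2G^2.$$

Summing gives

$$\sum_t(\bar\theta_t-\theta_*)\cdot z_t\le\frac{B^2}{2\gamma}+\frac{\gamma MG^2}2=R\sqrt M.$$

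Since $|\theta_t-\bar\theta_t|\le\eta B$, we obtain $M^{-1}\sum W_t\le R/\sqrt M+\eta R\le2d$.

By (12) and convexity of the exponential,

$$E\Big[\exp\Big\{\frac1M\sum_tD(\theta_t)\Big\}\,\Big|\,X\Big]\le e^d\eta^{-d}\Lambda(X).$$

Integrating over $X\sim p_*$ gives the first claim. For general $q$, apply Jensen's inequality given $X$, and then (E3). The case $q=p_*$ is (7). □

**Lemma 2** *If $U$ has a log-concave density and mean zero, then $E\phi(U)\le1$.*

PROOF: Put $\lambda=0.1$, $p=P(U>0)$, $q=1-p$ and $\mu=EU_+=EU_-$. We have $\phi(0)=1$ and

$$\phi'(u)=\lambda\{(1-\lambda)e^{u/2}+\lambda e^{-u/2}\}^{-2}.$$

The expression in braces is convex. It equals one at $u=0$ and at $u=-\ell$, where $\ell=2\log9$. Thus $\phi'\ge\lambda$ on $[-\ell,0]$, and $\phi$ is concave on $[0,\infty)$.

• *The positive part.* For $s>0$ we have $1/(1-e^{-s})\ge1/s+1/2$. Hence

$$\phi(s)-1=\frac{\lambda}{1/(1-e^{-s})-\lambda}\le\frac{\lambda s}{1+0.4s}.$$

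Jensen's inequality, conditionally on $U>0$, gives

$$E\{\phi(U)-1\}_+\le\frac{\lambda\mu}{1+0.4\mu/p}.$$

• *The negative part.* The function $b(v)=P(U<-v)$ is log-concave on $[0,\infty)$. It has the same value at zero and the same integral as $qe^{-qv/\mu}$. The difference of their logarithms is concave and vanishes at zero, so $b$ lies first above and then below the exponential. Using also $1-e^{-y}\ge y/(1+y)$, we get

$$E\{1-\phi(U)\}_+\ge\lambda\int_0^\ell b(v)\,dv\ge\lambda\mu(1-e^{-q\ell/\mu})\ge\frac{\lambda\mu}{1+\mu/(q\ell)}.$$

By (E1), $p/q\le e-1<1.75<0.4\ell$. The negative part is therefore at least as large as the positive part. □

**Proof of Theorem 2.** In both cases $aM\eta R=d$. Put $A=d\log(5/\eta)$. We first show that $w_M(\theta_*)\le e^A$ along every path.

The function $\log\phi$ is concave and 1-Lipschitz, so each $w_t$ is log-concave. Let $m_t$ be the exact mean of the density proportional to $w_{t-1}$. When $\theta$ has this density, $U=a(m_t-\theta)\cdot z_t/2$ is either identically zero or as in Lemma 2.

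Since $|\theta_t-m_t|\le2\eta B$, the argument of $\phi$ in step (c) differs from $U$ by at most $a\eta R$. Hence $\int w_t\le e^{a\eta R}\int w_{t-1}$, and so $\int w_M\le e^d\,\mathrm{vol}(\Theta)$.

The set $\theta_*+\eta(\Theta-\theta_*)$ lies in $\Theta$ and has volume $\eta^d\,\mathrm{vol}(\Theta)$. On this set, $w_M\ge e^{-d/2}w_M(\theta_*)$. It follows that $w_M(\theta_*)\le e^{3d/2}\eta^{-d}\le e^A$.

• *Part (i).* The observation $X_t$ is independent of $\theta_t$ and of the past. By (3),

$$E\{1/\phi(W_t/2)\mid\theta_t,\text{past}\}=1-0.1\Delta(\theta_t)\le e^{-0.1\Delta(\theta_t)}. \tag{13}$$

Since $w_N(\theta_*)=\prod_t\phi(W_t/2)$, we get

$$E\Big[\exp\Big\{0.1\sum_t\Delta(\theta_t)\Big\}\Big/w_N(\theta_*)\Big]\le1.$$

The bound $w_N(\theta_*)\le e^A$ gives the first claim, and Jensen's inequality gives (9).

• *Part (ii).* We may assume $M\ge A$, as the claim is otherwise trivial. Put $D_t=D(\theta_t)$ and $V_t=D_t-W_t/2$. The proof of (12) applies unchanged and gives $Ee^{V_t}\le\eta^{-d}$. By concavity of $x\mapsto x^a$,

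$$E(e^{aV_t}-1)_+\le(1+\eta^{-d})^a-1\le e^{A/M}-1\le(e-1)A/M.$$

Moreover,

$$-\log\phi(aW_t/2)\le0.1(e^{-aW_t/2}-1)\le0.1\{e^{-aD_t}-1+(e^{aV_t}-1)_+\}.$$

The left sides sum to $-\log w_M(\theta_*)\ge-A$. Thus

$$\sum_tE(1-e^{-D_t/M})\le(9+e)A.$$

To finish, use $\min(D_t,M)\le M(1-e^{-D_t/M})/(1-e^{-1})$ and $(9+e)/(1-e^{-1})<19$. □

**Proof of Theorem 3.** By bounded convergence in (3), $\Delta$ is continuous on $\mathbb R^d$. If $\Delta(\theta)=0$, then equality holds in the Cauchy-Schwarz inequality, so $Q_\theta g=g$. Then $g$ is constant, which forces $\theta=\theta_*$.

By (3) and Jensen's inequality, $E(W_t\mid\text{past})\ge2D(\theta_t)\ge2\Delta(\theta_t)$. Consequently,

$$E(|\theta_{t+1}-\theta_*|^2\mid\text{past})\le|\theta_t-\theta_*|^2-4\gamma_t\Delta(\theta_t)+\gamma_t^2G^2.$$

By (E2), almost surely $|\theta_t-\theta_*|$ converges and $\sum\gamma_t\Delta(\theta_t)<\infty$. Since $\sum\gamma_t=\infty$, the bounded sequence $\theta_t$ has a subsequence along which $\Delta\to0$. That subsequence converges to $\theta_*$, so the limit of $|\theta_t-\theta_*|$ is zero. □

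**Proof of Theorem 4.**

• *Part (i).* Take $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$ with counting measure, $T(x)=x$ and $\Theta=[-1,1]^d$. All probabilities are within a factor $e^2$ of one another. Hence $K_\theta(x,y)\ge e^{-2}p_\theta(y)$, and $r_\theta\le1-e^{-2}$.

Also, $g$ is bounded above and below by absolute constants, so

$$1-\rho_\theta^2=\mathrm{Var}_\theta(g)\ge c'\,\mathrm{Var}_{\rm unif}\{(\theta-\theta_*)\cdot T\}=c'|\theta-\theta_*|^2/d.$$

Let $\theta_*=hs$, where $s$ is uniform on $\{-1,1\}^d$ and $h^2=\min\{1,d/(4N)\}$. Changing one sign changes the law of the data by a Kullback-Leibler divergence of $2Nh\tanh(h)/d\le1/2$. By Pinsker's inequality, each sign is misjudged with probability at least $1/4$. Thus $E|\hat\theta-\theta_*|^2\ge dh^2/4$, and (6) completes the proof.

• *Part (ii).* Use Example 2 with $L=4\lceil\max(k,4S/d)\rceil$. Choose the peak positions and signs independently and uniformly. The observations are uniform on $\mathcal X$, and so are independent of these choices.

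At most $4S/L\le d/4$ rows receive more than $L/4$ evaluations. In each row, the first $L/4$ evaluations find the peak with probability at most $1/4$. On average, therefore, at least $d/2$ peaks are not found. Their signs remain uniform given everything the estimator has seen. So the set $F=\{b_j:s_j\hat\theta_j\ge0\}$ satisfies $E|F|\ge d/4$.

Fix $\hat\theta$ and put $f=|F|/(dL)$, so that $kf\le1/4$. Under $\hat\theta$, the states of $F$ have unnormalized weight at least $4k$. The other peaks have weight below $4k$, and the remaining, ordinary, states have weight one.

From outside $F$, a step enters $F$ with probability $f$. From inside $F$, a step leaves with probability at most $1/L+1/(4k)\le1/(2k)$. Hence, for ordinary $x$,

$$Q_{\hat\theta}(x,F)\ge\tfrac12\{1-(1-f)^k\}\ge7kf/16.$$

For ordinary $x$ and $y\in F$, we have $g(y)/g(x)\le(4k)^{-1/2}\le1/2$. The ordinary states have $p_*$-probability at least $3/4$. By reversibility,

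$$\begin{aligned}\Delta(\hat\theta)&=\frac12\sum_{x,y}p_{\hat\theta}(x)Q_{\hat\theta}(x,y)\{g(x)-g(y)\}^2\\&\ge\sum_{x\text{ ordinary},\;y\in F}p_*(x)Q_{\hat\theta}(x,y)\Big\{1-\frac{g(y)}{g(x)}\Big\}^2\ge\frac34\cdot\frac{7kf}{16}\cdot\frac14\ge\frac{kf}{13}.\end{aligned}$$

Thus $E\Delta(\hat\theta)\ge k/(52L)\ge\min(1,dk/S)/1664$. Some fixed choice of peaks and signs gives at least this risk. □

**Proof of Theorem 5.** Condition on $\hat\theta$, and write $Q=Q_{\hat\theta}$, $p=p_{\hat\theta}$ and $q=p_*Q$. Then $\hat q$ is the average of $N$ independent copies of $Q(X,\cdot)$ with $X\sim p_*$, and its mean is $q$.

Put $\epsilon=1/(N|\mathcal X|)$. For $v,v'\ge0$,

$$(\sqrt v-\sqrt{v'})^2\le\frac{2(v-v')^2}{v'+\epsilon}+\frac\epsilon2.$$

If $v'\ge\epsilon$, this follows by bounding the left side by $(v-v')^2/v'$. If $v'<\epsilon$, bound it by $|v-v'|$ and use the arithmetic-geometric mean inequality. Therefore

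$$EH^2(\hat q,q)\le\frac{\|A\|_F^2}N+\frac1{4N},\qquad A(x,y)=\frac{\sqrt{p_*(x)}\,Q(x,y)}{\sqrt{q(y)+\epsilon}}.$$

For any function $f$, the Cauchy-Schwarz inequality gives

$$\Big\{\sum_xp_*(x)f(x)Q(x,y)\Big\}^2\le q(y)\sum_xp_*(x)f(x)^2Q(x,y).$$

Dividing by $q(y)+\epsilon$ and summing over $y$ shows that every singular value of $A$ is at most one.

By the spectral assumption, $Q=Q_0+Q_1$, where $Q_0$ has rank at most $m$ and $|Q_1(x,y)|\le e^{-k/\tau}\{p(y)/p(x)\}^{1/2}$. By (E4) and $|\mathcal X|\le1/p_{\min}$,

$$\|A\|_F^2\le m+N|\mathcal X|e^{-2k/\tau}/p_{\min}\le m+1.$$

Finally, $H^2(\hat q,p_*)\le2H^2(\hat q,q)+2H^2(q,p_*)$. The last term is controlled by (5) and (9). □

**Proof of Theorem 6.** Below, $c$ denotes positive constants depending only on $\kappa$ and $\Theta$. Let $I$ be the independent set that is updated last. Let $P_I$ be conditional expectation under $p_\theta$ given the spins outside $I$.

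Each Gibbs update is an orthogonal projection in $L^2(p_\theta)$, and the updates of $I$ act on $g$ first. Hence

$$e^{-2D(\theta)}\le\|Q_\theta g\|^2\le\|P_Ig\|^2=E_{p_*}\prod_{i\in I}\rho_i^2.$$

Here $\rho_i$ is the affinity $\rho$ between the conditional laws of $s_i$ under $\theta$ and under $\theta_*$. Write $\theta-\theta_*=(\delta_1,\delta_2)$, and let $S_i$ be the sum of the spins adjacent to $i$. The local fields are bounded, so $\rho_i^2\le1-c(\delta_1+\delta_2S_i)^2$.

Since $|I|\ge n/(\kappa+1)$, we can choose $I'\subset I$ with $|I'|\ge cn$ and with pairwise graph distances at least four. For each $i\in I'$, choose a neighbor $j(i)$.

Condition on all spins except the $s_{j(i)}$. These remaining spins are independent, and each takes either value with probability at least $c$. Among them, $S_i$ depends only on $s_{j(i)}$. So $S_i$ takes two values $\sigma\pm1$ with $|\sigma|\le\kappa$, and

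$$\sum_\pm\{\delta_1+\delta_2(\sigma\pm1)\}^2=2(\delta_1+\sigma\delta_2)^2+2\delta_2^2\ge c|\theta-\theta_*|^2.$$

Thus $e^{-2D(\theta)}\le(1-c|\theta-\theta_*|^2)^{|I'|}$, which gives the lower bound on $D$. Inequality (11) follows from (7) with $d=2$ and $R=O(n)$. □
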